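# SlatePeel: Learning Every Mixture of Multinomial Logits from Nearly Linearly Many Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ multinomial logits assigns a choice distribution to every subset, or slate, of $n$ items. For one logit, the number of sampled choices needed to learn all these distributions is known to be of order $n\log n$. We determine it up to logarithmic factors for every $k$. For fixed $k$ and $\varepsilon$, any mixture can be learned within total variation $\varepsilon$ on every slate from $n(\log n)^{O(1)}$ adaptive queries. No separation, identifiability, bounded weight ratio, or minimum mixing weight is assumed. For $k\ge2$, this rate requires both adaptivity and large slates. Slates of size at most $s$ force $\Omega((n/s)^{4k-3})$ queries, and the non-adaptive complexity lies between $\Omega(n^{4k-2})$ and $O(n^{4k-1}\log n)$. The algorithm uses pooled choice probabilities to control deletions in every significant component, without identifying the components. Its constants are large, and its final conversion of a predictor into an explicit mixture uses exhaustive search.

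## 1 Introduction & Related Work

A multinomial logit (MNL) selects an item from a slate with probability proportional to the item's weight. Mixtures of MNLs describe populations with differing preferences and can approximate any random utility model [1]. A learner who offers a slate sees one choice, but not the component that produced it. Items that are comparable in one component may be arbitrarily far apart in another, so there is no single order in which to sort them.

The one-component problem is well understood. Chierichetti et al. [2] learn an MNL on all slates with $\Theta(n\log n)$ adaptive queries at constant accuracy, using only pairs. They place the non-adaptive complexity between $n^2\log n$ and $n^2\log^2n$. We adopt their query model and error criteria. Grouping items of similar weight and discarding negligible ones are also central to their method.

Published results for mixtures are more restrictive. Chierichetti, Kumar, and Tomkins [3] reconstruct uniform two-component mixtures from exact probabilities. Tang [4] recovers two-component mixtures from $O(n^3)$ samples, given the mixing weight, balanced choice probabilities, and an identifiability assumption. He lists learning more than two components as an open problem. Oh and Shah [5] allow more components under conditioning assumptions. Parameters are not identifiable in general [3, 6], which makes prediction on all slates the natural assumption-free goal. The algorithms of [7] meet that goal for all random utility models, at a cost exponential in $\sqrt n$.

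Our starting point is EntroPrefill [8], a method for pruning transformer context. It protects a few positions, pools attention heads with a positive weight floor, scores chunks by collision statistics, and bounds each head's deleted mass through the pooled mass. A softmax head restricted to retained tokens is an MNL restricted to a slate. EntroPrefill can inspect individual heads. We apply its idea when only the pool is observable and no floor is given.

The contribution has four parts. First, protecting a few heavy items converts entrywise accuracy into total variation accuracy with no dependence on $n$. Second, collision tests classify items simultaneously in all significant components. Third, pooled deletion and a shared routing tree reduce each item's competitors to polylogarithmically many chunks. Fourth, nearly matching bounds give the cost of fixed or small slates.

Several ingredients are established: the Erdős–Rado tree construction [9], rounding at a vertex of a polytope [10], random pivots, linearized rational fitting, and moment matching for mixtures [11]. The polynomial baseline in Lemma 6.1 is elementary. The main claim is the optimal exponent of $n$.

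## 2 Problem Formulation

### 2.1 Slates and mixed logits

A $k$-MNL has mixing weights $w_r\ge0$ summing to one and item weights $z_{rj}>0$, for $r\in[k]$ and $j\in[n]$. Write $x_{rj}=\ln z_{rj}$ and $z_r(S)=\sum_{j\in S}z_{rj}$. A query to a nonempty slate $S$ returns one independent draw from

$$p_S(i)=\sum_{r=1}^k w_r\frac{z_{ri}}{z_r(S)},\qquad i\in S.$$

The two error criteria are

$$d_\infty(p,q)=\max_{S}\max_{i\in S}|p_S(i)-q_S(i)|,\qquad d_{\rm TV}(p,q)=\max_S\max_{A\subseteq S}|p_S(A)-q_S(A)|.$$

A learner must succeed with probability at least $2/3$ on every $k$-MNL. Constants, including exponents hidden in "polylog", may depend on $k$ and the accuracy parameters but never on $n$. We assume $n$ is large, since for bounded $n$ every slate can be sampled directly.

**Theorem 2.1 (Query complexity).** *Fix $k\ge1$ and $\varepsilon\in(0,1)$.*

*(a) An adaptive algorithm returns a $k$-MNL $q$ with $d_{\rm TV}(p,q)\le\varepsilon$ using $n\,\mathrm{polylog}\,n$ queries. A predictor with $d_\infty$ error at most $\varepsilon$ can be built with this many queries in time $n^2\,\mathrm{polylog}\,n$.*

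*(b) A non-adaptive algorithm achieves the same $d_{\rm TV}$ guarantee using $O(n^{4k-1}\log n)$ queries to slates of size at most $2k$.*

*(c) Suppose $\varepsilon<4^{-k}/(k(2k+1))$. To output any predictor with $d_\infty$ error at most $\varepsilon$, every algorithm needs $\Omega(n)$ queries. An algorithm restricted to slates of size at most $s$ needs $\Omega((n/s)^{4k-3})$. A non-adaptive algorithm needs $\Omega(n^{4k-2})$.*

### 2.2 Pooled tests and the component envelope

Draw $r$ with probability $w_r$, and give each item an independent exponential clock of rate $z_{rj}$. Write $a\succ b$ if the clock of $a$ rings first. The choice from $S$ is its first item in this ranking. Let $\mathbb P_r$ be the ranking law in component $r$, and let $\mathbb P=\sum_rw_r\mathbb P_r$. Three facts are used throughout.

- **(F1)** $\mathbb P_r(b\succ a)\le e^{x_{rb}-x_{ra}}$.
- **(F2)** Changing one $x_{rj}$ by at most $\lambda$ changes any $\mathbb P_r$-probability by at most $\lambda$. Indeed, the two clock densities overlap in mass at least $e^{-\lambda}$.
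- **(F3)** If $w_r\ge\omega$ and all $f_{r'}\ge0$, then $f_r\le\omega^{-1}\sum_{r'}w_{r'}f_{r'}$. This is the domination term in the envelope of [8].

For disjoint sets $X,Y$ not containing $a$, inclusion–exclusion gives

$$\mathbb P(X\succ a\succ Y)=\sum_{X'\subseteq X}(-1)^{|X'|}p_{\{a\}\cup X'\cup Y}(a).$$

A *test* estimates such a probability, with $|X|$ bounded by a constant, to a constant tolerance $\delta$. By Hoeffding's inequality, $O(\log n)$ fresh queries make it accurate with probability $1-n^{-10}$.

Sections 4 and 5 fix a floor $\omega\in(0,1/2]$. Component $r$ is *major* if $w_r\ge\omega$. The mixture is *$(\omega,\delta)$-gapped* if the other components have total weight at most $\delta$. Each statement in those sections holds for every $(\omega,\delta)$-gapped mixture when all tests are accurate to $\delta$. Here $\delta>0$ is a sufficiently small constant determined by $k$, $\omega$, and the statement's accuracy parameters. Section 6 removes the gap assumption.

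## 3 Protected Items and Total Variation

Summing entrywise errors over a slate loses a factor $n$. For mixtures of few logits, that loss is avoidable.

**Theorem 3.1 (Dimension-free comparison).** *Any two $k$-MNLs satisfy*

$$d_{\rm TV}(p,q)\le17k\,d_\infty(p,q)^{1/8}.$$

*Proof.* Let $d=d_\infty(p,q)\in(0,1]$. List the $2k$ components of both models, with signed weights $c_r$ equal to the mixing weights of $p$ and the negated mixing weights of $q$. Thus $\sum_r|c_r|=2$.

Fix $S$ and put $m=\lceil d^{-1/2}\rceil$. Let the protected set $H$ consist of the $m$ heaviest items of $S$ in each component, or all of $S$ if $|S|<m$. Then $|H|\le2km$, and every $j\in S\setminus H$ satisfies $z_{rj}\le z_r(H)/m$ for all $r$.

Partition $S\setminus H$ arbitrarily into $A$ and $B$. Put $a_r=z_r(A)/z_r(H)$ and $b_r=z_r(B)/z_r(H)$, and define

$$G(\alpha,\beta)=\sum_r\frac{c_r}{1+\alpha a_r+\beta b_r},\qquad \alpha,\beta\in[0,1].$$

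The $2k$ equations $\sum_jt_jz_{rj}=\alpha z_r(A)+\beta z_r(B)$ have a solution in $[0,1]^{A\cup B}$. A vertex solution has at most $2k$ fractional coordinates. Rounding them down gives a set $T$ whose weights miss their targets by at most $2kz_r(H)/m$. Consequently,

$$|G(\alpha,\beta)|\le|p_{H\cup T}(H)-q_{H\cup T}(H)|+\frac{4k}m\le2kmd+\frac{4k}m\le8k\sqrt d=:\gamma.$$

Let $s_r=a_r+b_r$. Integrating term by term gives

$$p_S(A)-q_S(A)=\int_0^1J(\lambda)\frac{d\lambda}{\lambda},\qquad J(\lambda)=\sum_r\frac{c_r\lambda a_r}{(1+\lambda s_r)^2}.$$

The function $g(\tau)=G(\lambda e^\tau,\lambda)$, for $\tau\le0$, has $g'(0)=-J(\lambda)$. It also has $|g''|\le1/2$, because $|(v\partial_v)^2(C+v)^{-1}|\le1/4$ for $C\ge1$. Taylor's theorem with step $h=\sqrt{8\gamma}$ yields $|J|\le2\gamma/h+h/4=\sqrt{2\gamma}$.

We also have $|J|\le\sum_r|c_r|\lambda s_r/(1+\lambda s_r)^2$. Take the geometric mean of the two bounds and use $\int_0^\infty v^{-1/2}(1+v)^{-1}dv=\pi$:

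$$|p_S(A)-q_S(A)|\le\pi(2\gamma)^{1/4}\sum_r\sqrt{|c_r|}\le4\pi k^{3/4}d^{1/8}.$$

A subset of $H$ contributes at most a further $2kmd\le4k\sqrt d$. ∎

It therefore suffices to predict each item's probability to constant additive accuracy.

## 4 Collision-Guided Classification

### 4.1 One pivot

For a pivot item $\ell$, put $y^\ell_{rj}=\mathbb P_r(\ell\succ j)=z_{r\ell}/(z_{r\ell}+z_{rj})$. A set is *$\kappa$-uniform for $\ell$* if its values $y^\ell_{rj}$ have diameter at most $\kappa$ in every major component.

**Lemma 4.1 (Single-pivot classification).** *Given $\kappa>0$, a set $U$, and $\ell\notin U$, we can use $O(|U|)$ tests to partition $U$ into $O(1)$ classes that are $\kappa$-uniform for $\ell$.*

*Proof.* Define two observable statistics:

$$\sigma(a;g_1,g_2,g_3)=\mathbb P(g_1\succ a\succ g_2)+4\,\mathbb P(\{g_1,g_2\}\succ a\succ g_3),$$

$$\rho(a;g)=\mathbb P(a\succ\ell\succ g)+\mathbb P(g\succ\ell\succ a).$$

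Their component versions $\sigma_r,\rho_r$ are nonnegative. If the $g$'s have equal weight in component $r$ and $a$ has $u$ times that weight, then $\sigma_r=\psi(u)$, where

$$\psi(u)=\frac{u(u+11)}{(u+1)(u+2)(u+3)},\qquad \frac12-\psi(u)=\frac{(u-1)^2(u+6)}{2(u+1)(u+2)(u+3)}.$$

Put $\xi=\kappa\omega/4$. Choose $\lambda\le\min\{\xi/6,1/2\}$ so small that $1/2-\psi(u)\le38\lambda/\omega$ implies $|\ln u|\le\xi$. Let $\delta\le\lambda/5$, $\Lambda=\ln(1/\lambda)$, and $t=3\lceil6\Lambda/\lambda+7\rceil^k+1$.

*Construction.* Grow a tree of depth $t$ with $U$ at its root. At each nonempty internal node, remove one item as a *landmark*. For every remaining item, estimate $\sigma$ and $\rho$ against all ordered tuples of distinct landmarks on the current path. Round the estimates to multiples of $\lambda$, and split the items by their rounded values.

The classes are the leaves and the individual landmarks. Their number is constant, as is the number of tests per item. A leaf item and a landmark on its path have true statistics within $3\lambda$ against all earlier landmarks.

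*Choice of four landmarks.* Let $j,j'$ share a leaf. In each major component, cut the points within distance $\Lambda$ of $x_{rj},x_{rj'}$, or $x_{r\ell}$ into *short* intervals of length at most $\lambda$. The complement consists of at most four *remote* intervals. There are at most $6\Lambda/\lambda+7$ intervals in all.

By pigeonhole, four path landmarks share an interval in every major component. Call the last one $g_0$ and the others $g=(g_1,g_2,g_3)$. Call a major component short or remote according to their interval. Fix $a\in\{j,j'\}$.

*Short components.* In a short component, (F2) gives

$$\sigma_r(g_0;g)-\sigma_r(a;g)\ge\tfrac12-\psi(z_{ra}/z_{rg_0})-30\lambda.$$

In a remote component, (F1) gives $\sigma_r(a;g)\le5\lambda$, so the same difference is at least $-5\lambda$. Non-major components contribute at least $-5\lambda$ in total. The pooled difference is at most $3\lambda$. Hence

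$$\sum_{r\text{ short}}w_r\left(\tfrac12-\psi(z_{ra}/z_{rg_0})\right)\le38\lambda.$$

By (F3), $|x_{ra}-x_{rg_0}|\le\xi$ in every short component.

*Remote components.* In short components we now have $|\rho_r(a;g_1)-\rho_r(g_0;g_1)|\le\xi$. In remote components, $\rho_r(g_0;g_1)\le2\lambda$. Comparing the pooled values gives

$$\sum_{r\text{ remote}}w_r\rho_r(a;g_1)\le\xi+6\lambda\le2\xi.$$

The quantity $\rho_r(a;g_1)$ is the probability that exactly one of $\ell\succ a$ and $\ell\succ g_1$ holds. It is therefore at least $|y^\ell_{ra}-y^\ell_{rg_1}|$. By (F3), this difference is at most $2\xi/\omega=\kappa/2$.

Thus, in every major component, both $y^\ell_{rj}$ and $y^\ell_{rj'}$ are within $\kappa/2$ of the same landmark's value. ∎

The conclusion covers every item in a class. This is necessary because a slate may consist entirely of otherwise rare items.

### 4.2 Many pivots

Intersecting the partitions for $L$ pivots could create exponentially many classes. Collision probabilities let us merge them.

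**Lemma 4.2 (Joint classification).** *Given $\kappa>0$, a nonempty set $U$, and $L\ge1$ pivots, we can use $O(L|U|)$ tests to partition $U$ into $O(L^k)$ classes that are $\kappa$-uniform for every pivot.*

*Proof.* Put $\tau=\omega\kappa^2/8$ and $\kappa'=\tau/32$, and take $\delta\le\kappa'$. Make the pivots in $U$ singleton classes. Apply Lemma 4.1 to the rest, for each pivot, with parameter $\kappa'$. Also set aside as a singleton any item that is alone in one of these partitions. This removes $O(L)$ items.

Fix a pivot $\ell$. With $E\sim\mathrm{Exp}(1)$, let $\theta_{rj}=\exp(-Ez_{rj}/z_{r\ell})$. Then $\mathbb E\theta_{rj}=y^\ell_{rj}$. For $j\ne j'$, we have $\mathbb E\theta_{rj}\theta_{rj'}=\mathbb P_r(\ell\succ\{j,j'\})$. The variables $\theta_{rj}$ are pointwise ordered, so

$$\mathbb E|\theta_{rj}-\theta_{rj'}|=|y^\ell_{rj}-y^\ell_{rj'}|,\qquad |y^\ell_{rj}-y^\ell_{rj'}|^2\le\mathbb E(\theta_{rj}-\theta_{rj'})^2\le|y^\ell_{rj}-y^\ell_{rj'}|.\tag{1}$$

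For each pair of nonsingleton classes $C,C'$, including $C=C'$, test whether $\ell$ precedes two distinct representatives. Call the estimate $K(C,C')$. The diagonal entry acts as a collision probability for two copies of one item.

For $j\in C$ and $j'\in C'$, define $\widehat\Delta_\ell(j,j')=K(C,C)+K(C',C')-2K(C,C')$. By the equality in (1), this differs from

$$\sum_{r\text{ major}}w_r\,\mathbb E(\theta_{rj}-\theta_{rj'})^2$$

by at most $4(2\kappa'+2\delta)\le\tau/2$.

Scan the items. Assign $j$ to an existing center $c$ if $\widehat\Delta_\ell(j,c)\le\tau$ for all pivots. Otherwise make $j$ a new center. By (1) and (F3), every member's values lie within $\sqrt{3\tau/(2\omega)}\le\kappa/2$ of its center's.

Two centers differ by more than $\tau/2$ in some major coordinate $y^\ell_{rj}$. All terms of $\sum_\ell y^\ell_{rj}\in[0,L]$ decrease with $x_{rj}$, so this sum also differs by more than $\tau/2$. There are therefore at most $(2L/\tau+1)^k$ centers. ∎

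Call a set *$\xi$-flat in $r$* if its values $x_{rj}$ have diameter at most $\xi$. Call it *$(\xi,\Gamma)$-resolved against $\ell$* if, in each major component, it is $\xi$-flat or lies entirely on one side of $x_{r\ell}$ at distance at least $\Gamma$.

For sufficiently small $\kappa=\kappa(\xi,\Gamma)$, uniformity implies resolution. If one member is within $\Gamma$ of the pivot, continuity of the inverse logistic function gives flatness. Otherwise, members on opposite sides would have $y$-values differing by at least $\tanh(\Gamma/2)$.

## 5 Pooled Deletion and Adaptive Routing

### 5.1 Peeling the significant mass

Many light items can jointly outweigh a heavy one. The next procedure separates such items from those that remain negligible even in aggregate.

**Lemma 5.1 (Pooled peeling).** *Given $\eta>0$ and a set $U$, we can use $|U|\,\mathrm{polylog}\,n$ queries to partition $U$ into $\mathrm{polylog}\,n$ cells with the following property, except with probability $n^{-8}$. In each major component $r$, each cell is $\eta$-flat or all its items satisfy*

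$$z_{rj}\le\frac\eta n\max_{a\in U}z_{ra}.$$

*Proof.* Put $\xi=\min\{\eta,\omega/200\}$ and $\Gamma=\ln(200/\omega)$, and take $\delta\le\omega/200$. Let $F(U)$ be the total weight of the major components in which $U$ is $\xi$-flat.

We define $\mathrm{Peel}(U,\beta)$, starting with $\beta=0$ and maintaining the invariant $F(U)\ge\beta$. Set $W=U$ and perform $T=O(\log^3n)$ rounds, stopping if $W$ becomes empty.

1. Query $W$, obtaining $\ell$. Partition $W\setminus\{\ell\}$ into $O(1)$ classes that are $(\xi,\Gamma)$-resolved against $\ell$.
2. Remove $\ell$ and all singleton classes from $W$, and output them as cells.
3. For every other class $C$, choose distinct $j,j'\in C$ and test $I=\mathbb P(j\succ\ell\succ j')$. If the estimate is at least $\beta/6+\omega/10$, remove $C$ from $W$ and call $\mathrm{Peel}(C,\beta+\omega/3)$.

After the last round, output $W$ as a cell.

*The invariant.* A component in which $U$ is flat contributes $1/6\pm2\xi$ to $I$, before weighting. Suppose $C$ is removed in step 3. If $C$ is flat in an additional major component, then $F(C)\ge\beta+\omega$. Otherwise, $C$ is at distance at least $\Gamma$ from $\ell$ in every other major component, and

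$$\frac\beta6+\frac\omega{10}\le\frac{F(U)}6+2\xi+e^{-\Gamma}+2\delta\le\frac{F(U)}6+\frac\omega{40}.$$

In either case $F(C)\ge\beta+\omega/3$. The recursion therefore has depth at most $3/\omega$. Each call has $O(T)$ children and performs $O(T)$ tests per item, which gives the stated counts.

*The remainder.* Let $r$ be major, and suppose $U$ is not $\xi$-flat in $r$. Every item within a factor two of $\ell$ in that component is removed. Indeed, its class is flat in $r$. If the class is not a singleton, its component value of $I$ is at least

$$\min_{1/2\le u\le2}\frac{u}{(1+u)(1+2u)}-2\xi=\frac2{15}-2\xi.$$

The estimate is then at least $\beta/6+2\omega/15-2\xi-\delta$, which exceeds the threshold.

Items lighter than $1/(2n)$ times the heaviest item of $W$ carry at most half of $z_r(W)$. The others occupy at most $\log_2n+2$ bands of ratio two. Some band therefore carries at least a $1/B$ fraction of $z_r(W)$, where $B=2(\log_2n+2)$.

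The pooled query returns an item of this band with conditional probability at least $\omega/B$. When it does, $z_r(W)$ shrinks by a factor of at most $1-1/B$. After $B\ln(n^2/\eta)$ such rounds, the required weight bound holds. A Chernoff bound shows that a suitable $T=O(\log^3n)$ suffices with failure probability at most $n^{-10}$.

Take a union bound over components and calls. Recursive calls only decrease the maximum item weight, so their cells satisfy the same conclusion. ∎

### 5.2 A routing tree with bounded duplication

Classifying all items against every possible target would require quadratically many tests. We instead share the classifications through a tree.

Put $b=\lceil1024/\omega^2\rceil$ and take $\delta\le\omega/4$. A node holds a set $U$. Each $a\in U$ carries an event $E_a$ of the form $X\succ a\succ Y$. The root holds $[n]$, with trivial events. A node with $|U|\le b+1$ is a leaf. Every other node proceeds as follows.

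1. Draw a uniformly random set $P\subseteq U$ of $b$ pivots.
2. For each $a\in U\setminus P$ and $X\subseteq P$, test $E_a\cap\{X\succ a\succ P\setminus X\}$. If the estimate is at least $\omega/2$, put $a$ in the child $U_X$.
3. If $a$ enters exactly one child, leave its event unchanged. If it enters several, give it the corresponding intersection event in each.
4. If any child has more than $|U|/2$ items, discard this attempt and redraw $P$.

**Lemma 5.2 (Bounded duplication).** *Each attempt succeeds with probability at least $1/2$. Each carried event involves at most $4b/\omega$ pivots. An item belongs to at most $4/\omega$ nodes of any antichain, and hence to $O(\log n)$ nodes overall.*

*Proof.* Every carried event has probability at least $\omega/4$. An item's events at incomparable nodes are disjoint, because they were refined with different patterns where the two paths separated. This proves the antichain bound. The depth is at most $\log_2n$, which gives the overall count.

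Each refinement removes a sibling event of probability at least $\omega/4$. At most $4/\omega$ refinements therefore occur along a path. In particular, all tests have constant order.

For the success probability, fix a ranking. The pivots divide the other items into gaps $G_0,\ldots,G_b$. Two uniformly chosen distinct non-pivots share a gap exactly when they are adjacent among themselves and the pivots. This has probability $2/(b+2)$. Hence

$$\mathbb E\sum_s|G_s|^2\le\frac{3|U|^2}b,\qquad \mathbb E\max_s|G_s|\le\frac{2|U|}{\sqrt b}.$$

Now average over the ranking. By Markov's inequality, at least half of the pivot sets satisfy $\mathbb E[\max_s|G_s|\mid P]\le4|U|/\sqrt b$. For such a set,

$$\frac\omega4|U_X|\le\sum_{a\in U\setminus P}\mathbb P(X\succ a\succ P\setminus X)\le\frac{4|U|}{\sqrt b},$$

so $|U_X|\le|U|/2$. ∎

**Proposition 5.3 (Chunks for every target).** *Given $\eta\in(0,1)$, with probability $1-o(1)$ we can use $n\,\mathrm{polylog}\,n$ queries to construct, for every $i$, a partition $\mathcal P_i$ of $[n]\setminus\{i\}$ into $\mathrm{polylog}\,n$ chunks. In every major component $r$, each chunk $C$ satisfies at least one of the following:*

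1. *$C$ is $\eta$-flat;*
2. *$z_{rj}\ge z_{ri}/\eta$ for all $j\in C$;*
3. *$z_{rj}\le\eta z_{ri}/n$ for all $j\in C$.*

*Proof.* Choose $\Gamma$ with $e^{-\Gamma/2}\le\min\{\eta,\omega/(20b)\}$, and build the tree. With probability $1-o(1)$, every node needs only $O(\log n)$ attempts.

At each internal node, apply Lemma 4.2 to all $O(\log n)$ pivots on its root path, including its own. Require $(\eta,\Gamma)$-resolution. Apply Lemma 5.1 to each resulting class, and call the output sets the node's cells. At a leaf, use singleton cells. The node sizes sum to $O(n\log n)$, which proves the query bound.

For $j\ne i$, the nodes containing both $i$ and $j$ form a rooted subtree. Its terminal nodes form an antichain, so there are at most $4/\omega$ of them. The *signature* of $j$ lists these nodes and the cell containing $j$ at each. Define $\mathcal P_i$ by equality of signatures. Since $i$ belongs to $O(\log n)$ nodes, there are only polylogarithmically many signatures.

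Fix $j$ and a major component $r$. Call a pivot *harmless* if, in component $r$, it is at least $\Gamma/2$ above both $i$ and $j$, or at least $\Gamma/2$ below both. Starting at the root, follow the child indexed by the pivots above $i$ and $j$, for as long as all pivots of the current node are harmless.

Both items enter each such child. Indeed, the tested event involves at most $5b/\omega$ comparisons, each failing under $\mathbb P_r$ with probability at most $e^{-\Gamma/2}$. Its pooled probability is at least $3\omega/4$, so its estimate passes.

Let $v$ be the node where this walk stops, and let $v'$ be a terminal common node at or below $v$. The chunk containing $j$ lies inside its cell at $v'$. If $v'$ is a leaf, that cell is flat.

Otherwise, $v$ has a pivot $\ell$ that is not harmless, and the class $K$ containing $j$ at $v'$ is resolved against $\ell$. If $K$ is flat in $r$, case 1 holds. If not, $K$ lies on one side of $x_{r\ell}$ at distance at least $\Gamma$. Since $\ell$ is not harmless, $x_{ri}$ is within $\Gamma/2$ of $x_{r\ell}$ or on its opposite side. Thus $K$ lies on one side of $x_{ri}$ at distance at least $\Gamma/2$.

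If $K$ is above $i$, case 2 holds. If it is below, Lemma 5.1 gives case 1 or 3 for the cell containing $j$. ∎

## 6 From Chunks to All Slates

### 6.1 Rational interpolation

Consider a $k$-MNL on $M$ items and fix a target $i$. For $T$ not containing $i$, put $u_r(T)=z_r(T)/z_{ri}$. Then

$$f(T):=p_{T\cup\{i\}}(i)=\frac{N(T)}{D(T)},\qquad D=\prod_r(1+u_r),\qquad N=\sum_rw_r\prod_{r'\ne r}(1+u_{r'}).\tag{2}$$

As multilinear polynomials in the indicator of $T$, $D$ and $N$ have degrees at most $k$ and $k-1$. The coefficients of $D$ are nonnegative, and $D(\varnothing)=1$.

For any multilinear $Q$ of degree at most $2k-1$, and any set $V$ of other items, Möbius inversion gives

$$Q(V)=\sum_{T\subseteq V,\ |T|\le2k-1}c_TQ(T),\qquad |c_T|\le M^{2k-1-|T|}.\tag{3}$$

Here $c_T$ is a signed count of the sets $J$ with $T\subseteq J\subseteq V$ and $|J|\le2k-1$.

**Lemma 6.1 (Polynomial baseline).** *For $M\le n$ and fixed $\eta>0$, we can use $O(M^{6k}\log n)$ queries and time $(M\log n)^{O(1)}$ to predict every $f(V)$ within $\eta$, with probability $1-n^{-10}$.*

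*Proof.* Put $\tau=\eta/(4kM^{2k-1})$. For each $|T|\le2k-1$, obtain an estimate $\widehat f(T)$ accurate to $\tau$.

Use linear programming to find $N',D'$ of degrees at most $k-1,k$. Require nonnegative coefficients for $D'$, the normalization $D'(\varnothing)=1$, and

$$|N'(T)-\widehat f(T)D'(T)|\le\tau D'(T)\qquad(|T|\le2k-1).$$

The true pair is feasible. The polynomial $Q=N'D-ND'$ has degree at most $2k-1$. For small $T\subseteq V$, monotonicity of the denominators gives $|Q(T)|\le2\tau D(V)D'(V)$. Since $\sum_T|c_T|\le2kM^{2k-1}$, equation (3) yields $|N'(V)/D'(V)-f(V)|\le\eta$. ∎

### 6.2 Removing the floor

Let $\delta(\omega)\le\min\{\omega/4,\eta\}$ be sufficient for Proposition 5.3.

**Algorithm 1: SlatePeel**

1. Set $\eta=(\varepsilon/(17k))^8/9$, $\omega_0=\eta/k$, and $\omega_{s+1}=\delta(\omega_s)/k$.
2. Run Proposition 5.3 with each floor $\omega_0,\ldots,\omega_k$. Discard a run as soon as it exceeds its query, time, or partition-size bound.
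3. For each $i$, take the common refinement of the surviving partitions.
4. Split each chunk into blocks of sizes $1,2,4,\ldots$ and one remainder. Every possible count from that chunk is then a sum of block sizes.
5. For each $i$, treat its blocks as individual items and apply Lemma 6.1 with target $i$.
6. Given $S\ni i$, form $S'$ from $i$ and whole blocks, matching the count of $S$ in every chunk. Predict $p_S(i)$ by the estimate for $p_{S'}(i)$.
7. Search the $\eta$-net of Appendix A for a $k$-MNL within $5\eta$ of this predictor in $d_\infty$, and return it.

*Proof of Theorem 2.1(a).* One of the $k+1$ disjoint intervals $[\omega_{s+1},\omega_s)$ contains no mixing weight. For that $s$, the mixture is $(\omega_s,\delta(\omega_s))$-gapped. Its run makes $n\,\mathrm{polylog}\,n$ tests, so with probability $1-o(1)$ they are all accurate and Proposition 5.3 applies. Its conclusions survive refinement.

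Merging blocks produces another $k$-MNL, with block weights $z_r(B)$. A query to it is simulated by querying the union of the selected blocks. Each target has polylogarithmically many blocks. Step 5 therefore uses $n\,\mathrm{polylog}\,n$ queries in total and succeeds for all targets with probability $1-o(1)$.

Compare $S$ and $S'$ in a major component. If they meet a chunk of type 2, both probabilities of choosing $i$ are at most $\eta$. Otherwise, the flat chunks contribute weights agreeing within a factor $e^{\eta}$. The type-3 chunks contribute at most $\eta z_{ri}$ to either denominator. The component probabilities therefore differ by at most $2\eta$.

Non-major components add at most $\eta$, and interpolation adds at most $\eta$. The predictor has error at most $4\eta$. A candidate in step 7 consequently exists, and any candidate satisfies $d_\infty(p,q)\le9\eta$. Theorem 3.1 gives $d_{\rm TV}(p,q)\le\varepsilon$.

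Writing the partitions and queried slates explicitly takes $n^2\,\mathrm{polylog}\,n$ time, which dominates steps 1–6. ∎

## 7 The Cost of Fixed or Small Slates

### 7.1 A non-adaptive upper bound

*Proof of Theorem 2.1(b).* For $1\le d\le2k-1$, query every slate of size $d+1$ exactly $mn^{4k-3-d}$ times. We will take $m=O(n\log n)$, so the total is $O(n^{4k-1}\log n)$.

Let $\mathcal N$ be the $n^{-5k}$-net of Appendix A, and return its maximum-likelihood member $q$. Replacing $p$ by its nearest net member changes the transcript law and the target by $o(1)$. We may thus assume $p\in\mathcal N$.

Write $h^2(\mu,\nu)=1-\sum_j\sqrt{\mu_j\nu_j}$. Markov's inequality for the square root of the likelihood ratio shows that a fixed competitor ties or beats $p$ with probability at most $\exp(-\sum h^2)$, where the sum runs over queries. With probability at least $0.9$, a union bound gives

$$\sum_{\text{queries }S}h^2(p_S,q_S)\le\ln(10|\mathcal N|)=O(n\log n).\tag{4}$$

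Fix $i$ and $V\subseteq[n]\setminus\{i\}$. Use (2) for both models, with primes denoting $q$. Let $g=1-f$ and $B=gD$. The polynomial $B=\sum_rw_ru_r\prod_{r'\ne r}(1+u_{r'})$ has nonnegative coefficients and no constant term. Hence

$$\sum_{T\subseteq V,\ |T|=d}B(T)\le n^{d-1}D(V).\tag{5}$$

Put $h_T=h(p_{T\cup\{i\}},q_{T\cup\{i\}})$ and $Q=ND'-N'D$, so $Q(\varnothing)=0$. Since $|g(T)-g'(T)|\le\sqrt2h_T(\sqrt{g(T)}+\sqrt{g'(T)})$, monotonicity gives

$$\frac{|Q(T)|}{D(V)D'(V)}\le\sqrt2\,h_T\left(\sqrt{\frac{B(T)}{D(V)}}+\sqrt{\frac{B'(T)}{D'(V)}}\right).$$

Apply (3), Cauchy–Schwarz, (5), and (4):

$$|f(V)-f'(V)|\le2\sqrt2\sum_{d=1}^{2k-1}\Big(n^{4k-3-d}\sum_{|T|=d}h_T^2\Big)^{1/2}=O\!\left(\sqrt{\frac{n\log n}m}\right).$$

A suitable $m=O(n\log n)$ makes this smaller than any prescribed constant. Theorem 3.1 completes the proof. ∎

### 7.2 Lower bounds

*Proof of Theorem 2.1(c).* For the first bound, take a single MNL with weights $10^{\pi(j)}$, where $\pi$ is a uniformly random permutation. An accurate predictor determines $\pi$ through its pairwise predictions. With its random seed fixed, a $Q$-query algorithm has at most $n^Q$ outputs. Thus $n^Q\ge(2/3)n!$, and $Q=\Omega(n)$.

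For the other bounds, take one distinguished item $i$, a set of $m=\lfloor(n-1)/2\rfloor$ light items, and let the remaining items be blockers. For $a\in[2k]$, component $a$ gives these three kinds of items weights $1$, $a/m$, and $Z$. Let $p$ use the odd components and $q$ the even components, with mixing weights $4^{1-k}\binom{2k-1}{a-1}$. Both are $k$-MNLs.

On a slate containing $i$ and $t$ light items, put $x=t/m$. The finite-difference formula for $1/(1+ax)$ shows that the probabilities of choosing $i$ differ by

$$\Delta(x)=\frac{4^{1-k}(2k-1)!\,x^{2k-1}}{\prod_{a=1}^{2k}(1+ax)}.$$

Since $\Delta(1)=2\cdot4^{-k}/(k(2k+1))>2\varepsilon$, a successful learner distinguishes $p$ from $q$.

Let $Z\to\infty$. The success guarantee passes to the limit because the number of queries is bounded independently of $Z$. In the limit, slates containing a blocker have identical laws under both models. So do slates not containing $i$.

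On every other nontrivial slate, $i$ wins with probability between $1/(2k+1)$ and $1-x/2$. Conditional on its losing, the winner is uniform under both models. Bounding KL divergence by $\chi^2$ divergence therefore gives

$$\mathrm{KL}(p_S\Vert q_S)=O(\Delta(x)^2/x)=O\big((t/m)^{4k-3}\big).\tag{6}$$

Pinsker's inequality requires total transcript divergence at least $2/9$. If slates have size at most $s$, the chain rule and (6) force $\Omega((n/s)^{4k-3})$ queries.

For a non-adaptive algorithm, relabel the items uniformly at random. A fixed slate of size $t+1$ consists of $i$ and $t$ light items with probability at most $(t+1)2^{-t}/n$. By (6), its expected divergence is at most

$$O\big(n^{-(4k-2)}\big)\sup_{t\ge1}(t+1)t^{4k-3}2^{-t}=O\big(n^{-(4k-2)}\big).$$

Thus $\Omega(n^{4k-2})$ queries are necessary. ∎

For $k=1$, these exponents are one and two, in agreement with [2]. For $k\ge2$, a nearly linear learner must use slates of size at least $n^{1-1/(4k-3)-o(1)}$. The sufficiency of pairs for one logit therefore has no bounded-slate analogue for mixtures at this query rate.

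## 8 Scope and Remaining Questions

The results determine the adaptive dependence on $n$ up to logarithmic factors. They do not determine the dependence on $k$ and $\varepsilon$. The classification tree and the sequence of floors produce very large constants, and the exponent of $\log n$ depends on both parameters. Whether $O_{k,\varepsilon}(n\log n)$ queries suffice remains open, as does the gap of about $n$ in the non-adaptive bounds.

The running-time guarantee covers the entrywise predictor. The explicit mixture and its total variation guarantee require no additional queries, but are obtained here by exhaustive search. The estimator in Theorem 2.1(b) is also not computationally efficient. All guarantees concern choice probabilities of a correctly specified model; they do not assert recovery of its parameters.

## 9 Conclusion

For every fixed number of components, adaptively learning a mixed logit has the same polynomial query exponent as learning a single logit. Pooled tests classify items, pooled samples guide deletion, and protected heavy items turn entrywise predictions into distributional guarantees. Without adaptivity, or with bounded slates, the exponent instead grows as $4k-O(1)$.

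## Appendix A: A Finite Net

**Lemma A.1.** *For $\theta\in(0,1)$, there is an explicit family $\mathcal N$ of $k$-MNLs with $\ln|\mathcal N|=O(kn\log(kn/\theta))$ that approximates every $k$-MNL within $\theta$ in $d_{\rm TV}$.*

*Proof.* Put $L=\ln(3n^2/\theta)$. In each component, sort the log-weights and shorten every consecutive gap larger than $L$ to length $L$. Couple the original and modified clocks through the same unit exponentials. Their rankings agree unless a pair separated by a shortened gap is inverted in one of them. By (F1), this has probability at most $n^2e^{-L}=\theta/3$.

After translation, all log-weights lie in $[0,nL]$. Round them to multiples of $\theta/(3n)$, at a further cost of $\theta/3$ by (F2). Finally, round the mixing weights to a probability vector with denominator $\lceil3k/\theta\rceil$, at a cost of at most $\theta/3$. Counting the grid points gives the size bound. ∎
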